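# Necessary and sufficient parameter conditions for a viscosity method for hierarchical fixed-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the method $x_{n+1}=\lambda_nCx_n+(1-\lambda_n)(\alpha_nPx_n+(1-\alpha_n)Tx_n)$ of Maingé and Moudafi, where $T,P$ are nonexpansive and $C$ is a contraction. We consider solvable problems in which $T$ has a local Hölder error bound of exponent $\theta$, and sequences $(\alpha_n)$ that decrease to zero or, more generally, tend to zero with small variation. When $\lambda_n=o(\alpha_n)$, the method converges strongly to the selected solution of every such problem, in every Hilbert space, if and only if three conditions hold: $\sum\lambda_n=\infty$, a non-resonance condition on $(\lambda_n)$, and an averaged form of $\alpha_n^{1+1/\theta}=o(\lambda_n)$. No boundedness or qualification assumption is needed. In finite dimension, $\lambda_n=o(\alpha_n)$ can be weakened to an averaged form, which is also necessary. An example with two unitary operators shows that this last improvement fails in infinite dimension.

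**Key words:** *hierarchical fixed point, viscosity method, nonexpansive mapping, error bound, resonance*

**Mathematics Subject Classification:** *47H09, 47H10, 47H25, 65J15*

## 1 Introduction

When a mapping has many fixed points, a second mapping can be used to choose among them. Let $D$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, let $T,P:D\to D$ be nonexpansive, and put $F=Fix(T)$. The hierarchical fixed-point problem is

$$\text{find } s\in F \text{ such that } \langle s-Ps,x-s\rangle\ge0\quad\forall x\in F.\tag{1.1}$$

Its solution set $S=Fix(proj_F\circ P)$ is closed and convex, and we assume that it is nonempty. Given a contraction $C:D\to D$ with constant $\varrho<1$, let $\bar x$ be the fixed point of $proj_S\circ C$. To approximate $\bar x$, Maingé and Moudafi [11] introduced the scheme

$$x_{n+1}=\lambda_nCx_n+(1-\lambda_n)\big(\alpha_nPx_n+(1-\alpha_n)Tx_n\big),\qquad x_0\in D.\tag{1.2}$$

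Here we take $\alpha_n\in(0,1)$ and $\lambda_n\in[0,1)$. Their Theorem 3.3 gives $x_n\to\bar x$ provided that $(x_n)$ is bounded, $F\cap\operatorname{int}D\ne\emptyset$, the error bound

$$\|x-Tx\|\ge\kappa\,\mathrm{dist}(x,F)^\theta\qquad(\kappa>0)\tag{1.3}$$

holds on $D$, and

- (P1) $\lambda_n=o(\alpha_n)$;
- (P2) $\sum\lambda_n=\infty$;
- (P3) $\alpha_n-\alpha_{n-1}=o(\alpha_n^2\lambda_n)$ and $\lambda_n-\lambda_{n-1}=o(\alpha_n\lambda_n)$;
- (P4) $\alpha_n^{1+1/\theta}=o(\lambda_n)$.

Variants of (1.2) were analysed in [6, 12, 18] under conditions on the successive differences of the parameters. Shafiei, Kungurtsev and Mareček [14] study (1.2) for proximal-gradient mappings in $\mathbb R^d$. Their convergence analysis also uses such conditions, and they obtain rates. For more general monotone operators and a different algorithm, Boţ, Chenchene, Csetnek and Hulett [4] obtain residual rates and weak convergence of averages, under a summability condition of the type introduced in [1].

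When $P=T$, (1.2) is the viscosity form [13] of Halpern's method [8, 17]. In that case it is known that $\lambda_n\to0$ and (P2) suffice for averaged mappings [15] but not in general [16]. A related counterexample in continuous time is given in [7].

Our purpose is to determine which parameters make (1.2) converge. Fix $\theta\ge1$. We call $(\mathcal H,D,T,P,C,x_0)$ a *problem of exponent $\theta$* if $S\neq\emptyset$ and each point of $S$ has a neighborhood in $D$ on which (1.3) holds for some $\kappa>0$. We impose one regularity hypothesis (H) on $(\alpha_n)$. It holds for every sequence decreasing to zero, and it also follows from (P3) and (P4). Under (H) we prove the following.

- Given (P1), we find necessary and sufficient conditions for $x_n\to\bar x$ to hold for all problems of exponent $\theta$ in all Hilbert spaces (Theorem 3.4 (I)). This contains the theorem of [11], without its boundedness and interiority assumptions.
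- For finite-dimensional problems we find necessary and sufficient conditions without assuming (P1) (Theorem 3.4 (II)).
- These finite-dimensional conditions are not sufficient in any infinite-dimensional space (Theorem 3.5).

The main difficulty is that, while the weights $\lambda_n$ add up to one, the mapping $P$ receives an unbounded total weight. The iterates therefore need not stay near an orbit of $T$. Under our conditions we also do not know in advance that $x_{n+1}-x_n\to0$, which is the starting point of [11]. We work instead with weak limits of averages.

Several ideas are borrowed. Averaging the inequality of nonexpansiveness goes back to Baillon [2], and the asymptotic isometry of orbits to Bruck [5]. Spectral criteria for weighted means are classical in linear ergodic theory [3]. Looking at times when the distance to the solution does not decrease is in the spirit of Maingé [10].

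## 2 Preliminaries

An *interval* is a finite interval of nonnegative integers. We write $\lambda(J)=\sum_{n\in J}\lambda_n$, and similarly $\alpha(J)$. The unit circle is denoted by $\mathbb T$. For $c_n\in\mathbb C$ and $b_n\ge0$, we write $c_n\prec b_n$ if

$$\lim_{m\to\infty}\ \sup\Big\{\Big|\sum_{n\in J}c_n\Big| : J\subset[m,\infty)\text{ an interval},\ \sum_{n\in J}b_n\le1\Big\}=0.$$

This holds, for instance, if $c_n=o(b_n)$ or $\sum|c_n|<\infty$.

A *window* is an interval $J$ with $\lambda(J)\le1$. In estimates on a window $J$, the symbol $o(1)$ denotes a quantity tending to zero as $\min J\to\infty$, uniformly over windows. The letter $M$ denotes constants independent of the indices and of the window.

Put $\mu_n=\alpha_n^{1/\theta}$. Our standing hypothesis is

$$\text{(H)}:\qquad \alpha_n\to0\quad\text{and}\quad|\mu_{n+1}-\mu_n|\prec\lambda_n.$$

Since $|\alpha_{n+1}-\alpha_n|\le\theta|\mu_{n+1}-\mu_n|$, it implies $|\alpha_{n+1}-\alpha_n|\prec\lambda_n$.

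**Lemma 2.1.** *If $c_n\to0$ and $|c_{n+1}-c_n|\prec\lambda_n$, then $c_n(f_{n+1}-f_n)\prec\lambda_n$ for every bounded sequence $(f_n)$. In particular, $c_nz^n\prec\lambda_n$ for $z\in\mathbb T\setminus\{1\}$.*

*Proof.* Sum by parts. For the last claim take $f_n=z^n/(z-1)$. □

**Lemma 2.2.** *Consider a problem of exponent $\theta$.*

*i) Composing $T,P,C$ on the right with $proj_D$ gives a problem of exponent $\theta$ on $\mathcal H$, with the same $F$, $S$, $\bar x$ and $(x_n)$.*

*ii) The vector $p=Ps-s$ does not depend on $s\in S$.*

*Proof.* i) Only the error bound needs checking. With $x'=proj_Dx$ we have
$$\|x-Tx'\|^2\ge\|x-x'\|^2+\|x'-Tx'\|^2,\qquad \mathrm{dist}(x,F)\le\|x-x'\|+\mathrm{dist}(x',F).$$
As $\theta\ge1$, it follows that $\mathrm{dist}(x,F)\le M\|x-Tx'\|^{1/\theta}$ near each point of $S$.

ii) Let $s,s'\in S$ and $d=(Ps-s)-(Ps'-s')$. By (1.1), $\langle d,s-s'\rangle\ge0$. Nonexpansiveness gives $\|s-s'+d\|\le\|s-s'\|$. Hence $d=0$. □

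In the convergence proof we may thus assume $D=\mathcal H$ and, after a translation, $\bar x=0$. Put

$$u=C0,\quad Q=P-p,\quad R_n=(1-\alpha_n)T+\alpha_nQ,\quad T_n=R_n+\alpha_np.$$

Then $x_{n+1}=\lambda_nCx_n+(1-\lambda_n)T_nx_n$, and $T,Q,R_n$ fix every point of $S$. Moreover,

$$\langle p,w\rangle\le0\quad(w\in F),\qquad\langle u,s\rangle\le0\quad(s\in S).\tag{2.1}$$

For a nonexpansive mapping $N$ with $N0=0$, set $\delta_N(w)=\frac12(\|w\|^2-\|Nw\|^2)\ge0$. Nonexpansiveness can be written as

$$\langle Nx,Nw\rangle\ge\langle x,w\rangle-\delta_N(x)-\delta_N(w).\tag{2.2}$$

We shall use the closed convex set

$$G(N)=\{(y,y'):\ \langle y',Nw\rangle\ge\langle y,w\rangle-\delta_N(w)\ \ \forall w\in\mathcal H\}.$$

A bounded sequence $(v_j)_{j\in\mathbb Z}$ is an *$N$-chain* if $(v_j,v_{j+1})\in G(N)$ for all $j$.

**Lemma 2.3.** *We have $(y,y)\in G(N)$ if and only if $Ny=y$. Moreover, $G(T)\cap G(Q)\subset G(R_n)$.*

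*Proof.* If $(y,y)\in G(N)$, the choice $w=y$ gives $\|y-Ny\|^2\le0$. The converse follows from (2.2). The inclusion follows from the identity

$$\delta_{R_n}(w)=(1-\alpha_n)\delta_T(w)+\alpha_n\delta_Q(w)+\tfrac12\alpha_n(1-\alpha_n)\|Qw-Tw\|^2.\tag{2.3}$$

□

Finally, recall Herglotz's theorem [9]: a positive definite sequence $(\Gamma(j))_{j\in\mathbb Z}$ has the form $\Gamma(j)=\int z^j\,d\sigma$ for a finite positive measure $\sigma$ on $\mathbb T$. The complexification $\mathcal H_{\mathbb C}$ carries an inner product that is linear in its first argument.

## 3 The Main Results

The conditions that will replace (P1)–(P4) are

- (A1) $\lambda_n\prec\alpha_n$;
- (A2) $\sum\lambda_n=\infty$;
- (A3) $\lambda_nz^n\prec\lambda_n$ for every $z\in\mathbb T\setminus\{1\}$;
- (A4) $\alpha_n^{1+1/\theta}\prec\lambda_n$.

Condition (A1) follows from (P1), and it implies $\lambda_n\to0$. Condition (A4) follows from (P4). By Lemma 2.1, (A3) holds if $\lambda_n\to0$ and either $(\lambda_n)$ is monotone or $\lambda_n-\lambda_{n-1}=o(\lambda_n)$.

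For $\alpha_n=n^{-\gamma}$ and $\lambda_n=n^{-\beta}$ ($n$ large, $\gamma>0$), the four conditions hold exactly when
$$\gamma<\beta\le1\quad\text{and}\quad\beta<\gamma(1+1/\theta).$$
Condition (P3) would require in addition that $\beta+\gamma<1$.

We first show that the conditions cannot be avoided.

**Lemma 3.1.** *Assume (H). If $x_n\to\bar x$ for every problem of exponent $\theta$ in $\mathbb R^2$, then (A1)–(A4) hold.*

*Proof.* Each of the following problems has exponent $\theta$ and $\bar x=0$.

For (A1), take $D=\mathbb R$, $T=\mathrm{Id}$, $P\equiv0$ and $C\equiv1$. As $x_n\to0$, eventually $\lambda_n\le2(x_{n+1}-x_n+\alpha_nx_n)$. Sum this over intervals with $\alpha(J)\le1$.

For (A2), take $D=\mathbb R$, $T=P=\mathrm{Id}$, $C\equiv0$ and $x_0=1$. Then $\prod(1-\lambda_n)=0$.

For (A3), take $D=\mathbb C$, $Tx=Px=\bar zx$ and $C\equiv1$. The null sequence $\xi_n=z^{n-1}x_n$ satisfies $\lambda_nz^n=\xi_{n+1}-\xi_n+\lambda_n\xi_n$. Sum this over windows.

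For (A4), take $D=[0,1]^2$ and the convex function $f(s,t)=t^{1+\theta}/(1+s)^\theta$, whose Hessian is bounded on $D$. With $r=t/(1+s)$, its gradient is $(-\theta r^{1+\theta},(1+\theta)r^\theta)$. For small $\tau\in(0,1/(1+\theta)]$, the mapping $T=proj_D\circ(\mathrm{Id}-\tau\nabla f)$ is nonexpansive. It has $F=[0,1]\times\{0\}$ and satisfies (1.3).

Let $P(s,t)=(s,1)$ and $C\equiv0$, so that $S=F$. If $x_n=(s_n,t_n)\to0$, then for large $n$ the projection is inactive and

$$s_{n+1}-s_n+\lambda_ns_n=(1-\lambda_n)(1-\alpha_n)\tau\theta r_n^{1+\theta},$$
$$t_{n+1}-t_n+\lambda_nt_n\ge\tfrac12\alpha_n-Mr_n^\theta.$$

The first relation gives $r_n^{1+\theta}\prec\lambda_n$. Multiplying the second by $\mu_n$ and using Young's inequality, we get

$$\tfrac14\alpha_n^{1+1/\theta}\le\mu_n(t_{n+1}-t_n)+\lambda_nt_n+Mr_n^{1+\theta}.$$

Now (A4) follows from Lemma 2.1. □

Until the end of the proof of Theorem 3.4, we fix a problem of exponent $\theta$, normalized as in Section 2. The error bound enters only through the next lemma. There $N_F(s)$ is the normal cone to $F$ at $s$.

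**Lemma 3.2.** *Assume (H) and (A4). Let $s\in S$ and $p'\in N_F(s)$. For every window $J=[a,b)$ with $a$ large, there are points $q_a=s,q_{a+1},\dots,q_b$ and errors $r_n$ such that $q_{n+1}=R_nq_n+\alpha_np'+r_n$ and*

$$\max_n\|q_n-s\|=o(1),\qquad\sum_J\|r_n\|=o(1),\qquad\sum_J\alpha_n\langle p',q_{n+1}-s\rangle\le o(1).$$

*Proof.* Translate so that $s=0$. Cut $J$ into consecutive *runs* $[c,c')$. Here $c'$ is the first index with $\sum_{c\le j<c'}|\mu_{j+1}-\mu_j|>\mu_c/2$, or $c'=b$ if $b$ comes first. For $n$ in the run $[c,c')$,

$$\tfrac12\mu_c\le\mu_n\le\tfrac32\mu_c,\qquad\alpha_c+\sum_{c\le j<n}|\alpha_{j+1}-\alpha_j|\le M\alpha_n.\tag{3.1}$$

By (H), the sum of $\mu_c$ over all runs is at most $2\sum_J|\mu_{j+1}-\mu_j|+\max_J\mu_j=o(1)$.

Put $\hat q_n=R_nq_n+\alpha_np'$. Define $q_{n+1}=proj_F\,\hat q_n$ if $n$ is the last index of a run, and $q_{n+1}=\hat q_n$ otherwise. Each run then starts at a point of $F$.

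Choose $\rho>0$ so that the error bound holds on the ball $B(0,2\rho)$, and suppose that $\|q_j\|\le\rho$ for $a\le j\le n$. Let $j\le n$ belong to the run $[c,c')$. Since $q_c\in F$, we have $\|\hat q_c-q_c\|\le M\alpha_c$. For $j>c$,

$$\|\hat q_j-q_j\|=\|\hat q_j-\hat q_{j-1}\|\le\|\hat q_{j-1}-q_{j-1}\|+M|\alpha_j-\alpha_{j-1}|.$$

Thus $\|\hat q_j-q_j\|\le M\alpha_j$ by (3.1), and so

$$\|\hat q_j-T\hat q_j\|\le\|\hat q_j-Tq_j\|+\|q_j-\hat q_j\|\le M\alpha_j.$$

For large $a$ we have $\|\hat q_j\|\le2\rho$, hence $\mathrm{dist}(\hat q_j,F)\le M\mu_j$. As $p'\in N_F(0)$, both $\langle p',\hat q_j\rangle$ and $\langle p',q_{j+1}\rangle$ are at most $M\mu_j$. Consequently,

$$\|q_{j+1}\|^2\le\|\hat q_j\|^2\le\|q_j\|^2+2\alpha_j\langle p',\hat q_j\rangle\le\|q_j\|^2+M\alpha_j^{1+1/\theta}.$$

By (A4), $\|q_{n+1}\|^2\le M\sum_J\alpha_j^{1+1/\theta}\le\rho^2$ for large $a$. This closes the induction and proves the first and third estimates. The run $[c,c')$ contributes at most $M\mu_c$ to $\sum_J\|r_n\|$, which proves the second. □

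Call a bounded real sequence $(f_n)$ *almost decreasing* if $f_b\le f_a+M\lambda(J)+o(1)$ on windows $J=[a,b)$. Put $\Delta_n=\delta_{R_n}(x_n)$.

**Lemma 3.3.** *Assume (H), (A1), (A2) and (A4). Then $(x_n)$ is bounded. For fixed $s\in S$ and $i\ge1$, the sequences $\|x_n-s\|$ and $\|x_{n+i}-x_n\|$ are almost decreasing. On windows $J=[a,b)$,*

$$\|x_b\|^2\le\|x_a\|^2-(1-\varrho)\sum_J\lambda_n\|x_n\|^2+2\sum_J\lambda_n\langle u,x_{n+1}\rangle+o(1),\tag{3.2}$$

$$\sum_J\Delta_n+\Big|\sum_J\alpha_n\langle p,x_{n+1}\rangle\Big|\le M\big|\|x_a\|-\|x_b\|\big|+M\lambda(J)+o(1).\tag{3.3}$$

*Proof.* Apply Lemma 3.2 at $s$ with $p'=p$. Then

$$x_{n+1}-q_{n+1}=\lambda_n(Cx_n-Cq_n)+(1-\lambda_n)(T_nx_n-T_nq_n)+h_n,$$

where $h_n=\lambda_n(Cq_n-T_nq_n)-r_n$. We have $\sum_J\|h_n-\lambda_n(Cs-s)\|=o(1)$. With $d_n=\|x_n-q_n\|$, it follows that

$$d_{n+1}\le(1-(1-\varrho)\lambda_n)d_n+\|h_n\|,$$
$$d_{n+1}^2\le(1-(1-\varrho)\lambda_n)d_n^2+2\langle h_n,x_{n+1}-q_{n+1}\rangle.$$

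The first inequality yields

$$\|x_b-s\|\le e^{-(1-\varrho)\lambda(J)}\|x_a-s\|+\|Cs-s\|\lambda(J)+o(1),$$

with $o(1)$ independent of $x_a$. A tail of $\mathbb N$ splits into consecutive windows with $\lambda(J)\ge1/2$. Hence $(x_n)$ is bounded and $\|x_n-s\|$ is almost decreasing. Summing the second inequality with $s=0$ gives (3.2).

We now know that $x_{n+1}=R_nx_n+\alpha_np+O(\lambda_n)$. Therefore

$$\|x_{n+i+1}-x_{n+1}\|\le\|x_{n+i}-x_n\|+M(\lambda_n+\lambda_{n+i}+|\alpha_{n+i}-\alpha_n|),$$

and $\|x_{n+i}-x_n\|$ is almost decreasing by (H).

Let $A=\sum_J\alpha_n\langle p,x_{n+1}\rangle$ and $B=\frac12(\|x_a\|^2-\|x_b\|^2)$. Since $\|R_nx_n\|^2\ge\|x_{n+1}\|^2-2\alpha_n\langle p,x_{n+1}\rangle-M\lambda_n$, we have

$$0\le\sum_J\Delta_n\le A+B+M\lambda(J).$$

To bound $A$ from above, apply Lemma 3.2 at $s=0$ with $p'=2p$. The resulting points satisfy

$$\|x_{n+1}-q_{n+1}\|^2\le\|x_n-q_n\|^2-2\alpha_n\langle p,x_{n+1}-q_{n+1}\rangle+M(\lambda_n+\|r_n\|).$$

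Summation gives $A\le B+M\lambda(J)+o(1)$, and (3.3) follows. □

We can now prove the main theorem.

**Theorem 3.4.** *Let $\theta\ge1$ and assume (H).*

*(I) Suppose that $\lambda_n=o(\alpha_n)$. Then (1.2) converges strongly to $\bar x$ for every problem of exponent $\theta$, in every real Hilbert space, if and only if (A2), (A3) and (A4) hold.*

*(II) Whether or not $\lambda_n=o(\alpha_n)$, scheme (1.2) converges to $\bar x$ for every finite-dimensional problem of exponent $\theta$ if and only if (A1)–(A4) hold.*

*In both parts, convergence for all such problems in $\mathbb R^2$ already implies the conditions.*

*Proof.* Necessity is Lemma 3.1. Assume (A1)–(A4), and suppose that $L=\limsup\|x_n\|>0$. Steps 1–4 are common to both parts.

*Step 1: choice of windows.* Choose $m_\nu\to\infty$ with $\|x_{m_\nu}\|\to L$. For $0<t\le1$, let $a_\nu(t)$ be the least $a\ge0$ with $\lambda([a,m_\nu))\le t$. As $\nu\to\infty$, we have $a_\nu(t)\to\infty$ and $\lambda([a_\nu(t),m_\nu))\to t$. For $t\in\{1/3,1/4,\dots\}$ put

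$$I=[a_\nu(t),a_\nu(t^2)),\qquad W=[a_\nu(2t),a_\nu(t^3)].$$

Let $\operatorname{Lim}$ denote the iterated limit, first as $\nu\to\infty$ and then as $t\to0$, each along a fixed free ultrafilter. For bounded families of vectors it is taken weakly. We write $\varepsilon$ for any quantity depending on $(t,\nu)$ with $\operatorname{Lim}\varepsilon=0$. An $o(1)$ term is such a quantity, even after division by $\lambda(I)$, because $\nu\to\infty$ first.

Let $(f_n)$ be almost decreasing, and let $\phi(t)$ be the ultrafilter limit of $f_{a_\nu(t)}$. Then $\phi(t)+Mt$ is nondecreasing, so $\phi(0+)$ exists. For $n\in W$,

$$f_{a_\nu(t^3)}-2Mt-o(1)\le f_n\le f_{a_\nu(2t)}+2Mt+o(1).$$

Hence $|f_n-\phi(0+)|\le\varepsilon$ throughout $W$. For $f_n=\|x_n\|$ the limiting value is $L$, since $L-Mt-o(1)\le\|x_n\|\le L+o(1)$ on $[a_\nu(t),m_\nu]$.

By Lemma 3.3 and polarization, there are therefore numbers $c(s)$ and $\Gamma(i)$ such that, for each fixed $s\in S$ and $i\in\mathbb Z$,

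$$\big|\|x_n\|-L\big|\le\varepsilon,\qquad|\langle x_n,s\rangle-c(s)|\le\varepsilon,\qquad|\langle x_n,x_{n+i}\rangle-\Gamma(i)|\le\varepsilon,\tag{3.4}$$

whenever the indices lie in $W$. By (3.3), for all $a\le b$ in $W$,

$$\lambda([a,b))+\sum_{a\le n<b}\Delta_n+\Big|\sum_{a\le n<b}\alpha_n\langle p,x_{n+1}\rangle\Big|\le\varepsilon.\tag{3.5}$$

*Step 2: averages and chains.* Let $k$ be a random index in $I$, with probabilities $\lambda_k/\lambda(I)$. For fixed $j\in\mathbb Z$ and $t$, the index $k+j$ lies in $W$ when $\nu$ is large. Put

$$y_j=\operatorname{Lim}\mathbb E\,x_{k+j}.$$

Apply (3.2) on $[a_\nu(t),m_\nu)$ and divide by $t$. The part of this window outside $I$ has weight $t^2+o(1)$, so we obtain $2\langle u,y_1\rangle\ge(1-\varrho)L^2>0$. By (2.1),

$$y_1\notin S.\tag{3.6}$$

We shall contradict this.

Let $n$ be any random index with $n,n+1\in W$, and let $g\in[0,2]$ be a random variable with $\operatorname{Lim}\mathbb Eg=1$. On $W$ we have $\|x_{n+1}-Tx_n\|\le\varepsilon$, and hence $\delta_T(x_n)\le\varepsilon$ by (3.4). Take $x=x_n$ in (2.2), multiply by $g$ and pass to the limit. This gives

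$$\big(\operatorname{Lim}\mathbb E[gx_n],\ \operatorname{Lim}\mathbb E[gx_{n+1}]\big)\in G(T).\tag{3.7}$$

By the same argument, this pair also belongs to $G(Q)$ if $\operatorname{Lim}\mathbb E\|Qx_n-Tx_n\|^2=0$. In particular, $(y_j)$ is a $T$-chain.

Conversely, we may test any $T$-chain $(v_j)$ at the points $w=x_j$. We have $\delta_T(x_j)\le2\Delta_j$ for large $j$, and $\|x_{j+1}-Tx_j\|\le M(\alpha_j+\lambda_j)$. Summing and using (3.5), we get

$$\langle v_b,x_b\rangle\ge\langle v_a,x_a\rangle-M\alpha([a,b))-\varepsilon\qquad(a\le b\text{ in }W).\tag{3.8}$$

If $(v_j)$ is also a $Q$-chain, Lemma 2.3 allows us to use $R_j$ in place of $T$. This gives

$$\langle v_b,x_b\rangle\ge\langle v_a,x_a\rangle+\sum_{a\le j<b}\alpha_j\langle p,v_{j+1}\rangle-\varepsilon.\tag{3.9}$$

In these two estimates, $M$ and $\varepsilon$ depend on the chain only through $\sup\|v_j\|$.

*Step 3: spectral representation.* For finitely supported complex coefficients $(c_j)$, convexity and weak lower semicontinuity of the squared norm give

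$$\Big\|\sum c_jy_j\Big\|^2\le\operatorname{Lim}\mathbb E\Big\|\sum c_jx_{k+j}\Big\|^2=\sum_{i,j}c_i\bar c_j\Gamma(i-j).$$

Thus $\Gamma$ is positive definite. Let $\sigma$ be its Herglotz measure. The right-hand side equals $\int|\sum c_jz^j|^2d\sigma$, so there is a linear map $Z:L^2(\sigma)\to\mathcal H_{\mathbb C}$ of norm at most one with $Z(z^j)=y_j$.

Put $\bar y=Z(1_{\{1\}})$. By dominated convergence, $\bar y$ is the strong limit of the Cesàro means of both $(y_j)_{j\ge0}$ and $(y_{-j})_{j\ge0}$. As $G(T)$ is closed and convex, $(\bar y,\bar y)\in G(T)$, so $\bar y\in F$.

For $w\in F$, the definition of $G(T)$ shows that $\langle y_j,w\rangle$ is nondecreasing in $j$. Its limits at $\pm\infty$ both equal $\langle\bar y,w\rangle$. Hence

$$\langle y_j,w\rangle=\langle\bar y,w\rangle\qquad(j\in\mathbb Z,\ w\in F).\tag{3.10}$$

*Step 4: $\bar y$ solves (1.1).* Fix $\eta\in(0,1/2)$. Conditions (A1) and (A2) imply $\sum\alpha_n=\infty$. Let $J_k$ be the shortest interval starting at $k+1$ with $\alpha(J_k)\ge\eta$. By (A1), $\lambda(J_k)=o(1)$, so $J_k$ and $J_k+1$ lie in $W$ for large $\nu$.

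Given $k$, choose $n\in J_k$ with probabilities $\alpha_n/\alpha(J_k)$. By (2.3) and (3.5),

$$\operatorname{Lim}\mathbb E\|Qx_n-Tx_n\|^2=0,\qquad\operatorname{Lim}\mathbb E\langle p,x_{n+1}\rangle=0.\tag{3.11}$$

By (H), the conditional laws of $n$ and $n+1$ given $k$ differ by $o(1)$ in total variation. Therefore $e:=\operatorname{Lim}\mathbb Ex_n=\operatorname{Lim}\mathbb Ex_{n+1}$.

Now (3.7), (3.11) and Lemma 2.3 give $Te=Qe=e$ and $\langle p,e\rangle=0$. Thus $Pe-e=p\in N_F(e)$, that is, $e\in S$. Averaging (3.4) with $s=e$ at the indices $n$ and $k+1$, and using (3.10), we find

$$\|e\|^2=c(e)=\langle y_1,e\rangle=\langle\bar y,e\rangle.$$

Apply (3.8) to the constant chain $\bar y$ between $k+1$ and $n$, and average. The result is $\langle\bar y,e\rangle\ge\|\bar y\|^2-M\eta$. Hence $\|\bar y-e\|^2\le M\eta$, with $M$ independent of $\eta$. Since $\bar y$ does not depend on $\eta$, we conclude that $\bar y\in S$ and $\langle p,\bar y\rangle=0$.

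We may now use (3.4) with $s=\bar y$. It gives

$$c(\bar y)=\|\bar y\|^2=\langle e,\bar y\rangle,\qquad\text{so that }e=\bar y.\tag{3.12}$$

By (3.10), $\|y_1-\bar y\|^2=\|y_1\|^2-\|\bar y\|^2$. To contradict (3.6), it remains to prove that $\|y_1\|\le\|\bar y\|$.

*Step 5: the case $\lambda_n=o(\alpha_n)$.* Fix $j$. By (2.3), (3.3) and (H), the sums $\sum_{i\in I}\alpha_i\|Qx_{i+j}-Tx_{i+j}\|^2$ are bounded. As $\lambda_i/\alpha_i\to0$, we obtain $\operatorname{Lim}\mathbb E\|Qx_{k+j}-Tx_{k+j}\|^2=0$. By Step 2, $(y_j)$ is also a $Q$-chain.

We claim that, uniformly in windows $J$ and in $l\in\mathbb Z$,

$$\sum_{i\in J}\alpha_i\langle p,y_{i+1-l}\rangle\ge-o(1).\tag{3.13}$$

Let $p^\perp$ be the projection of $p$ on the orthogonal complement of the span of $F$. From (3.10), $\bar y\in F$ and $\langle p,\bar y\rangle=0$, we get $\langle p,y_j\rangle=\langle p^\perp,y_j\rangle$ for all $j$. Moreover $-p^\perp\in N_F(0)$, so Lemma 3.2 applies with $s=0$ and $p'=-p^\perp$. The points it provides satisfy

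$$\delta_{R_i}(q_i)\le\tfrac12(\|q_i\|^2-\|q_{i+1}\|^2)+\alpha_i\langle p',q_{i+1}\rangle+M\|r_i\|,$$

whence $\sum_J\delta_{R_i}(q_i)=o(1)$. Testing the chain at $w=q_i$ gives

$$\langle y_{i+1-l},q_{i+1}\rangle\ge\langle y_{i-l},q_i\rangle-\delta_{R_i}(q_i)-\alpha_i\langle p,y_{i+1-l}\rangle-M\|r_i\|.$$

Summing and using $\max\|q_i\|=o(1)$ proves (3.13).

Let $b=\max W$. Apply (3.9) to the chain $v_j=y_{j-k}$ between $k+1$ and $b$. By (3.13), averaging over $k$ gives

$$\langle\mathbb Ey_{b-k},x_b\rangle\ge\|y_1\|^2-\varepsilon.$$

On the other hand, $\mathbb Ey_{b-k}=Z(z^b\,\mathbb Ez^{-k})$, so

$$\|\mathbb Ey_{b-k}-\bar y\|^2\le\int_{\mathbb T\setminus\{1\}}|\mathbb Ez^k|^2\,d\sigma.$$

For each $t$, the integral tends to zero as $\nu\to\infty$, by (A3) and dominated convergence. Thus $\|y_1\|^2\le c(\bar y)=\|\bar y\|^2$. This proves (I).

*Step 6: the case $\dim\mathcal H=d<\infty$.* The matrix $(\Gamma(i-j))_{0\le i,j\le d}$ is a limit of Gram matrices of $d+1$ vectors of $\mathcal H$, so it is singular. A nonzero polynomial therefore vanishes $\sigma$-almost everywhere, and $\sigma$ has finite support. Hence $y_j=\sum_\zeta\zeta^jZ(1_{\{\zeta\}})$, a finite sum.

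With $(k,n)$ as in Step 4, put $e_\zeta=\operatorname{Lim}\mathbb E[\zeta^{n-k}x_n]$. Then $e_1=\bar y$ by (3.12). We show that $e_\zeta=0$ for $\zeta\in\mathbb T\setminus\{1\}$.

The comparison of the laws of $n$ and $n+1$ gives
$$\operatorname{Lim}\mathbb E\zeta^{n-k}=0,\qquad \operatorname{Lim}\mathbb E[\zeta^{n-k}x_{n+1}]=\zeta^{-1}e_\zeta.$$
Use (3.7) and (3.11) with $g=1+\operatorname{Re}(\chi\zeta^{n-k})$, for all $\chi\in\mathbb T$. It follows that every sequence

$$v_j=\bar y+\operatorname{Re}(\chi\zeta^{-j}e_\zeta),\qquad\chi\in\mathbb T,$$

is both a $T$-chain and a $Q$-chain. For these chains the sum in (3.9) is $o(1)$, by Lemma 2.1 and $\langle p,\bar y\rangle=0$.

Put $h_j=\zeta^{-j}\langle e_\zeta,x_j\rangle$. Then (3.9) and (3.4) give $\operatorname{Re}\chi(h_b-h_a)\ge-\varepsilon$ for $a\le b$ in $W$. Taking $\chi=\pm1,\pm\mathrm i$, we see that the oscillation of $h_j$ on $W$ is at most $\varepsilon$. By (A3),

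$$\|e_\zeta\|^2=\operatorname{Lim}\mathbb E[\zeta^kh_n]=\operatorname{Lim}\big(h_{\max W}\,\mathbb E\zeta^k\big)=0.$$

Finally, apply (3.8) to $v_j=y_{j-k}$ between $k+1$ and $n$, and average:

$$\|y_1\|^2-M\eta\le\operatorname{Lim}\mathbb E\langle y_{n-k},x_n\rangle=\sum_\zeta\langle Z(1_{\{\zeta\}}),e_{\bar\zeta}\rangle=\|\bar y\|^2.$$

Letting $\eta\to0$ proves (II). □

The two parts cannot be merged. In infinite dimension, the small contributions of $P$ can realign terms that would otherwise cancel.

**Theorem 3.5.** *For every $\theta\ge1$ there are a nonincreasing null sequence $(\alpha_n)$ and a sequence $(\lambda_n)$ satisfying (A1)–(A4) with the following property. Every infinite-dimensional Hilbert space carries a problem in which $D$ is a closed subspace, $T$ and $P$ are linear isometries of $D$, $C$ is constant and $\|x-Tx\|\ge\frac12\|x\|$ on $D$, but $(x_n)$ does not converge strongly.*

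*Proof.* *The parameters.* We construct consecutive *stages* $[b_\nu,b_{\nu+1})$ for $\nu\ge2$, with $b_2=0$. Put $d_\nu=\nu^8$. Given $b_\nu$, choose a multiple $N_\nu$ of $8$ and of all earlier $N_j$ such that

$$\frac{2\pi d_\nu}{N_\nu}\le\frac{2^{-\nu}}{4(1+b_\nu)}.\tag{3.14}$$

Stage $\nu$ consists of $\nu$ consecutive *phases*. Phase $r$ consists of $\ell_r$ *periods* of length $N_\nu$, where $\ell_{r+1}=\nu^2\ell_r$. On phase $r$ put

$$\alpha_n=\frac{\nu^2}{N_\nu\ell_r},\qquad\lambda_n=\begin{cases}1/(\nu\ell_r)&\text{if }n-b_\nu\equiv-r\pmod{N_\nu},\\0&\text{otherwise.}\end{cases}$$

Take $\ell_1$ so large that these values of $\alpha_n$ are below $\nu^{-4\theta}$ and below all earlier values.

Each phase has $\alpha$-weight $\nu^2$ and $\lambda$-weight $1/\nu$. This gives (A1) and (A2). A window meets at most three stages, and $\sum\alpha_n^{1+1/\theta}\le1/\nu$ on stage $\nu$. This gives (A4).

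To check (A3), fix $z\in\mathbb T\setminus\{1\}$ and write $z^{N_\nu}=e^{\mathrm i\varphi}$ with $|\varphi|\le\pi$. The sum of $\lambda_nz^n$ over phase $r$ is $\nu^{-1}z^{b_\nu-r}A_r$, where $A_r$ is the mean of $e^{\mathrm ij\varphi}$ over $\ell_r$ consecutive integers $j\le2\ell_r$.

If $|\varphi|\ell_r\le1/\nu$, then $A_r=1+O(1/\nu)$. If $|\varphi|\ell_r\ge\nu$, then $A_r=O(1/\nu)$. The first case describes an initial segment of values of $r$, and at most one $r$ falls in neither case. An incomplete phase contributes at most $1/\nu$. Summing a geometric series, we see that the sum over any interval within stage $\nu$ is $O(1/(\nu|1-z|))$. This proves (A3).

*The mappings.* Give $\Omega=\prod_{\nu\ge2}\{0,\dots,d_\nu-1\}$ the uniform product measure, and denote its coordinates by $\xi_\nu$. Let $D=L^2(\Omega;\mathbb C)$, regarded as a real space. It is separable, so it embeds isometrically in every infinite-dimensional Hilbert space. Put

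$$\omega_\nu=\frac\pi4+\sum_{j=2}^\nu\frac{2\pi\xi_j}{N_j},\qquad\omega=\lim\omega_\nu\in[\pi/4,\pi/3].$$

Let $\Pi_\nu$ be the conditional expectation given $\xi_2,\dots,\xi_\nu$, with $\Pi_1$ the mean. Define

$$Tx=e^{\mathrm i\omega}x,\qquad V=\Pi_1+\sum_{\nu\ge2}e^{\mathrm i\omega_{\nu-1}/\nu^2}(\Pi_\nu-\Pi_{\nu-1}),\qquad P=TV,\qquad C\equiv\mathbf 1.$$

The multiplier in the $\nu$-th term commutes with $\Pi_\nu$ and $\Pi_{\nu-1}$, so $V$ is unitary. Also $\|x-Tx\|\ge\frac12\|x\|$, and $F=S=\{0\}$. The operators $T_n=(1-\alpha_n)T+\alpha_nP$ are linear, with norm at most one.

*Divergence.* Put $m=b_{\nu+1}$, and let $k$ be an index in phase $r$ of stage $\nu$ with $\lambda_k>0$. For $k<n\le m$ define the unit vectors

$$v_n=\exp\Big(\mathrm i(n-k-1)\omega_\nu+\mathrm i\nu^{-2}\omega_{\nu-1}\sum_{k<j<n}\alpha_j\Big).$$

Then $v_{k+1}=\mathbf 1$ and $\Pi_\nu v_n=v_n$. Moreover,

$$\|\Pi_{\nu-1}v_n\|=|K(n-k-1)|,\qquad K(j)=\frac1{d_\nu}\sum_{\xi=0}^{d_\nu-1}e^{2\pi\mathrm ij\xi/N_\nu}.$$

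Hence $\|Vv_n-e^{\mathrm i\omega_{\nu-1}/\nu^2}v_n\|\le2|K(n-k-1)|$. Combine this with (3.14) and with the inequality $|1-\alpha+\alpha e^{\mathrm i\psi}-e^{\mathrm i\alpha\psi}|\le\alpha\psi^2$, valid for $\alpha\in[0,1]$. We obtain

$$\|T_nv_n-v_{n+1}\|\le\frac{2^{-\nu}}{1+m}+2\alpha_n\nu^{-4}+2\alpha_n|K(n-k-1)|.$$

By Parseval's identity, the mean of $|K|$ over a period is at most $d_\nu^{-1/2}=\nu^{-4}$. The sequence $(\alpha_n)$ is constant on periods and has weight $\nu^3$ on the stage. Therefore

$$\|T_{m-1}\cdots T_{k+1}\mathbf 1-v_m\|\le5/\nu.$$

Now $e^{\mathrm iN_\nu\omega_\nu}=1$ and $m-k-1\equiv r-1\pmod{N_\nu}$. Also $\nu^{-2}\sum_{k<j<m}\alpha_j=\nu-r+s$ for some $s\in[0,1]$. With $h=e^{\mathrm i(\nu-1)\omega_{\nu-1}}$, which does not depend on $k$, this gives

$$v_m=h\exp\big(\mathrm is\omega_{\nu-1}+\mathrm i(r-1)(\omega_\nu-\omega_{\nu-1})\big).$$

The angle lies in $[0,\pi/3+\nu2^{-\nu}]$. For large $\nu$ we thus have $\langle T_{m-1}\cdots T_{k+1}\mathbf 1,h\rangle\ge1/3$ for all such $k$.

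By (1.2), $x_m$ is the sum of a vector of norm at most $\|x_{b_\nu}\|$ and a nonnegative combination of the vectors $T_{m-1}\cdots T_{k+1}\mathbf 1$. The coefficients of this combination add up to $1-\prod_{b_\nu\le j<m}(1-\lambda_j)\ge1-e^{-1}$. Consequently,

$$\|x_{b_{\nu+1}}\|+\|x_{b_\nu}\|\ge(1-e^{-1})/3$$

for large $\nu$. Any strong limit of $(x_n)$ would belong to $F=\{0\}$, so there is none. □

We close the section with some comments on the hypotheses.

**Remark 3.1.** i) If $F\cap Fix(P)\ne\emptyset$, then $p=0$, and Lemma 3.2 is used only with $p'=0$, for which $q_n=s$ works. The sufficiency statements then need neither the error bound nor (A4), and (H) is needed only with $\theta=1$. This also covers the exponents $\theta<1$ allowed in [11]. Indeed, since $\|x-Tx\|\le2\,\mathrm{dist}(x,F)$, the bound (1.3) on $D$ then forces $T=\mathrm{Id}$.

ii) If $T$ or $P$ is averaged, then (H), (A1), (A2) and (A4) suffice for problems of exponent $\theta$ in any Hilbert space. To see this, note that $\delta_N(x)\ge c\|x-Nx\|^2$, with $c>0$, for $N=T$ or $N=Q$. By (2.3), (3.5) and (3.11), $\operatorname{Lim}\mathbb E\|x_{n+1}-x_n\|^2=0$ in Step 4. Thus $\Gamma(1)=\Gamma(0)$, the measure $\sigma$ is concentrated at $1$, and $y_1=\bar y$. Steps 1–4 do not use (A3).

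iii) Condition (A3) allows persistent oscillation. Let $\alpha_n=n^{-\gamma}$, with $\gamma<\beta\le1$ and $\beta<\gamma(1+1/\theta)$. The choice $\lambda_n=(2+\cos n)n^{-\beta}$ violates (A3) at $z=e^{\mathrm i}$, so the method can fail in the plane. The choice $\lambda_n=(2+\cos(\sqrt2\pi n^2))n^{-\beta}$ satisfies (A3), so Theorem 3.4 (I) applies to it. Indeed, by Weyl's estimate, the means of $e^{\pm\mathrm i\sqrt2\pi n^2}z^n$ over $N$ consecutive integers tend to zero as $N\to\infty$, uniformly in the starting point.

iv) Hypothesis (H) cannot simply be deleted. For $Tx=-x$, $Px=1-x$ and $C\equiv0$ on $\mathbb R$, the argument used for (A3) in Lemma 3.1 shows that convergence forces $(-1)^n\alpha_n\prec\lambda_n$. This fails for $\alpha_n=(2+(-1)^n)n^{-\gamma}$ and $\lambda_n=n^{-\beta}$, with $\beta,\gamma$ as in iii), although (P1) and (A1)–(A4) hold.

## 4 Conclusion

For problems with a local Hölder error bound, and under (H), we have characterized the parameters for which (1.2) always converges to the selected solution. The characterization holds in all Hilbert spaces when $\lambda_n=o(\alpha_n)$, and in finite dimension without that restriction. Theorem 3.5 shows that the two settings really differ. We have not determined the exact conditions when (H) fails, nor those for infinite-dimensional problems when $\lambda_n=o(\alpha_n)$ fails.
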